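\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\vtheta}{\vec{\theta}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ENT}{\mathrm{ENT}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{No Level-2 Loss is Appropriate: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner can express epistemic uncertainty by predicting a distribution over
class probabilities. Bengs, H\"ullermeier and Waegeman call a loss for such
predictions appropriate if its empirical minimiser becomes less uncertain as
data accumulate and eventually concentrates on the ground truth. In three
theorems, they show that averaged losses and their regularised versions are not
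appropriate, under conditions on the underlying loss and the regularisation
parameter. In this paper, we derive all three, without these conditions and for
arbitrary losses, from one observation: if the label is deterministic, the
empirical risk is the same function at every sample size. Further short
arguments show that the averaged and regularised losses fail at every other
ground truth as well.
\end{abstract}

\section{Introduction}

Work on uncertainty in machine learning commonly separates the randomness of an
outcome, called \emph{aleatoric} uncertainty, from the learner's ignorance about
the distribution of that outcome, called \emph{epistemic} uncertainty
\citep{kendall2017,huellermeier2021}. Only the latter should shrink with more
data. One way to report it is to predict a distribution over class
probabilities, and to fit this second-order, or level-2, prediction by
minimising a loss on the observed labels \citep{sensoy2018,charpentier2020}.

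\citet{bengs2022} formalised what such a loss ought to achieve and proved
negative results for the two main proposals, leaving open whether another loss
could succeed. Later, \citet{bengs2023} ruled out broad classes of losses under
a different criterion, second-order propriety, and \citet{juergens2024} extended
the analysis to exponential families. The simplest treatment of regularised
losses known to us is that of \citet{shen2024}, who compute the optimal
prediction and note that it does not involve the sample size.

In this paper, we show that the theorems of \citet{bengs2022} can be proved
without knowing anything about the optimal prediction. Consider a coin that
always lands heads. The average loss after $N$ tosses equals the loss after one
toss, so the learner keeps making the same prediction, and its uncertainty never
decreases. This is the whole proof, and it applies to every loss. After recalling
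the earlier statements and arguments (Section~\ref{sec:learning}), we state this
result formally and complement it with results for non-deterministic labels
(Section~\ref{sec:formal}).

\section{Setting and Notation}

We work in the coin tossing scenario, in which the formal results of
\citet{bengs2022} are stated. There are no features, and the label space $\cY$
has $K\geq2$ elements. The level-1 distributions form the closed simplex
\[
\Delta_K=\big\{\vtheta\in[0,1]^K : \|\vtheta\|_1=1\big\},
\]
whose vertex $\vec e_y$ gives probability one to the label $y$. The level-2
distributions form the set $\Delta_K^{(2)}$ of Borel probability measures on
$\Delta_K$, equipped with the weak topology. Labels $y^{(1)},y^{(2)},\ldots$ are
drawn independently from a ground truth $\vtheta^*\in\Delta_K$, and
$\hat{\vtheta}_N$ is the vector of relative frequencies of the first $N\geq1$
labels.

A \emph{level-2 loss} is any function
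$L_2:\Delta_K^{(2)}\times\cY\to(-\infty,\infty]$. Its empirical risk and
empirical loss minimiser are
\begin{equation}\label{eq:elm}
R_N(Q)=\frac1N\sum_{n=1}^N L_2\big(Q,y^{(n)}\big),
\qquad Q^{(N)}=\argmin_Q R_N(Q).
\end{equation}
As this notation presupposes, the minimiser is determined by the function being
minimised: ties, if any, are resolved by an arbitrary fixed rule. We return to
this point in Section~\ref{sec:formal}.

\section{Learning Level-2 Predictors}\label{sec:learning}

Both proposals start from a measurable level-1 loss
$L_1:\Delta_K\times\cY\to[0,\infty]$, which we take to be finite in the relative
interior of the simplex.\footnote{A real-valued proper loss satisfies
$L_1(\vtheta,y)\geq L_1(\vec e_y,y)$, so it becomes non-negative after adding a
constant.} The Brier score and the log-loss are examples. We refer to
Theorems~1--3 of \citet{bengs2022} as (B1)--(B3). The term ``appropriate'' is
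made precise in Definition~\ref{def:appropriate}.

\subsection{Averaged Losses}

The first proposal charges $Q$ with the mean loss of a prediction drawn from it:
\begin{equation}\label{eq:avg}
L_2(Q,y)=\E_{\vtheta\sim Q}\,L_1(\vtheta,y).
\end{equation}
Write $\bar{\vtheta}_Q$ for the mean of $Q$, and
$J(Q,y)=\E_{\vtheta\sim Q}L_1(\vtheta,y)-L_1(\bar{\vtheta}_Q,y)$ for the Jensen
gap of a real-valued $L_1$.
\begin{itemize}
\item[(B1)] If $J\geq0$, then the loss \eqref{eq:avg} is not appropriate.
\end{itemize}

\subsection{Regularised Losses}

The second proposal also penalises the divergence from the uniform distribution
$Q_0$ on $\Delta_K$, with a weight $\lambda\geq0$:
\begin{equation}\label{eq:reg}
L_2(Q,y)=\E_{\vtheta\sim Q}\,L_1(\vtheta,y)+\lambda\,d_{KL}(Q,Q_0).
\end{equation}
\citet{bengs2022} rewrite the penalty as $-\lambda\,\ENT(Q)$, where $\ENT$ denotes
entropy, and treat large and small weights separately.
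\begin{itemize}
\item[(B2)] Let $L_1$ be strictly proper, with excess expected loss under
$\vtheta^*$ bounded by $\mathcal L\,d(\vtheta,\vtheta^*)$ on a neighbourhood
$\mathcal N$ of $\vtheta^*$, for a metric $d$ and a constant $\mathcal L$. If
$\lambda>0$ and some $\tilde Q$ supported in $\mathcal N$ satisfies
$\lambda>\mathcal L\sup_{\vtheta\in\mathcal N}d(\vtheta,\vtheta^*)/\ENT(\tilde Q)$,
then the regularised loss is not appropriate.
\item[(B3)] Suppose that $J(Q,\cdot)\geq\varepsilon_Q>0$ for each non-Dirac $Q$.
If $\lambda\leq\inf_Q\varepsilon_Q/\ENT(Q)$, the infimum being over these $Q$,
then the regularised loss is not appropriate.
\end{itemize}

\subsection{Discussion}

The original proofs of (B1) and (B3) compare $Q$ with the Dirac measure at its
mean. The proof of (B2) combines a Lipschitz estimate with a consistency theorem
for M-estimators \citep[Theorem~5.7]{vaart2000}. As \citet{shen2024} point out,
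the proofs of (B2) and (B3) give Dirac measures entropy zero, whereas
\eqref{eq:reg} corresponds to differential entropy, for which the value is
$-\infty$. Zero is the correct value for the quantised entropy reported in the
experiments of \citet{bengs2022}. Our results cover both readings.

\citet[Theorem~5.1]{shen2024} instead rewrite the regularised risk as a
divergence from a Gibbs distribution, of the kind that arises in generalised
Bayesian updating \citep{bissiri2016}. This identifies the minimiser and handles
all $\lambda>0$ at once. It relies on the form of the penalty, however, and
$\lambda=0$ needs a separate argument.

The intuition behind our proof is already present in these papers. In
particular, \citet[Section~4]{bengs2022} remark that a loss evaluated on a single
label cannot take account of how much has been learned. What we add is a choice
of ground truth that turns this remark into a proof. We are not aware of an
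earlier use of it for this purpose.

\section{Formal Results}\label{sec:formal}

We first restate Definition~1 of \citet{bengs2022}. Fix an uncertainty measure
$U:\Delta_K^{(2)}\to[-\infty,\infty]$, and let $u_N=\E\,U(Q^{(N)})$, with the
expectation taken over the sample.

\begin{definition}\label{def:appropriate}
A level-2 loss is \emph{appropriate} if the minimisers \eqref{eq:elm} exist and,
for every ground truth $\vtheta^*\in\Delta_K$,
\begin{itemize}
\item[(A1)] $u_N\geq u_{N+1}$ for all $N\geq1$, and $u_N>u_{N+k}$ for some
$N,k\geq1$;
\item[(A2)] $Q^{(N)}\to\delta_{\vtheta^*}$ in probability as $N\to\infty$.
\end{itemize}
\end{definition}

Thus, (A1) asks that further data never raise the expected uncertainty and
sometimes lower it.\footnote{The empty sample is not counted. If a uniform
$Q^{(0)}$ could supply the strict decrease, the averaged Brier score would be
appropriate, contrary to (B1).} (A2) asks that the mass of every open ball around
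$\vtheta^*$ tend to one in probability.

\paragraph{Arbitrary Losses.}
The following theorem is our main result (see Appendix~\ref{app:main} for the
proof).

\begin{theorem}\label{thm:main}
No level-2 loss is appropriate, whatever the uncertainty measure $U$.
\end{theorem}

Each of (B1), (B2) and (B3) asserts that certain level-2 losses are not
appropriate, so each is a special case, for any $\lambda$ and either notion of
entropy. The theorem also answers the existence question at the end of
\citet{bengs2022}, in the sense of their definition.

The remaining results are not needed for (B1)--(B3). They address the concern
that the counterexample is a deterministic label, whereas the original arguments
also apply to other ground truths. Where these results concern (A1), we assume,
as \citet{bengs2022} do, that $U$ takes its minimal value on all Dirac measures.

\paragraph{Averaged Losses.}
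For \eqref{eq:avg}, the learner can always report complete certainty. Convexity
plays no role in this (Appendix~\ref{app:avg}).

\begin{theorem}\label{thm:avg}
For the loss \eqref{eq:avg} and any sample, if $Q$ minimises $R_N$, then so does
$\delta_{\vtheta}$ for $Q$-almost every $\vtheta$. If $L_1$ is strictly proper or
strictly convex, then $Q$ itself is a Dirac measure. With Dirac minimisers, (A1)
fails at every ground truth.
\end{theorem}

This is the standard fact that an expectation is minimised by point masses; see
\citet[Lemma~A.4]{masegosa2020} for the log-loss and
\citet[Theorem~3.3]{juergens2024} for convex losses.

\paragraph{Regularised Losses.}
For \eqref{eq:reg}, a comparison with one fixed prediction bounds the penalty
that the learner is ever willing to pay, which prevents concentration
(Appendix~\ref{app:reg}).

\begin{theorem}\label{thm:reg}
For the loss \eqref{eq:reg} with any $\lambda>0$, every $\vtheta^*\in\Delta_K$ is
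the centre of an open ball $B$ such that $Q(B)\leq1/2$ for every $N$, every
sample and every minimiser $Q$ of $R_N$. Hence (A2) fails at every ground truth.
\end{theorem}

The failure of (A2) for all positive weights is due to \citet{shen2024}. Our
proof needs neither a formula for the minimiser nor a limit theorem.
Appendix~\ref{app:quant} treats the quantised entropy.

\paragraph{Interior Ground Truths.}
Even for general losses, the vertices can be avoided under a mild regularity
condition (Appendix~\ref{app:lsc}).

\begin{theorem}\label{thm:lsc}
Let $L_2$ take values in $[0,\infty)$ and be lower semicontinuous in $Q$. If (A2)
holds at every interior ground truth, then $\delta_{\hat{\vtheta}_N}$ minimises
$R_N$ for every sample. In particular, if minimisers are unique, then (A1) fails
at every ground truth.
\end{theorem}

\paragraph{Discussion.}
Theorem~\ref{thm:main} holds for each fixed way of resolving ties, and therefore
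also if (A1) and (A2) are demanded of all minimisers. A rule that is allowed to
consult $N$ has to be excluded already for (B1). Indeed, for $L_1\equiv0$ every
$Q$ minimises the averaged loss. Such a rule could then return the law of
$(1-1/N)\hat{\vtheta}_N+\vtheta/N$ with $\vtheta\sim Q_0$, which satisfies (A1)
and (A2) with the variance as $U$.

All of the results concern a loss that is fixed before the sample size is known,
as in Definition~\ref{def:appropriate}. They do not apply if $\lambda$ is replaced
by $\lambda/N$, which for the log-loss and $\lambda=1$ yields the ordinary
Bayesian posterior.

\section{Conclusion}

An average loss cannot tell one observation of a label from many observations of
the same label. This alone implies that no level-2 loss is appropriate, and so
gives the three theorems of \citet{bengs2022} without convexity, Lipschitz
estimates, asymptotics or a variational formula. For the losses they consider,
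the failure extends to every ground truth. A method that is to satisfy
Definition~\ref{def:appropriate} must let the sample size enter by some route
other than an average of per-example losses.

\appendix

\section{List of Symbols}

\begin{center}
\begin{tabular}{l|l}
\hline
$\Delta_K$, $\Delta_K^{(2)}$ & level-1 and level-2 distributions\\
$\vtheta^*$, $\hat{\vtheta}_N$, $\vec e_y$ & ground truth, label frequencies, vertex for the label $y$\\
$Q_0$, $\delta_{\vtheta}$ & uniform distribution on $\Delta_K$, Dirac measure at $\vtheta$\\
$L_1$, $L_2$, $\lambda$ & level-1 loss, level-2 loss, weight of the penalty\\
$R_N$, $Q^{(N)}$ & empirical risk and its minimiser\\
$U$, $u_N$ & uncertainty measure and its expected value at $Q^{(N)}$\\
\hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Suppose that $L_2$ is appropriate, and take $\vtheta^*=\vec e_y$. Almost surely
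all labels equal $y$, so $R_N=L_2(\cdot,y)$ for every $N$. Hence
$Q^{(N)}=Q^{(1)}$ and $u_N=u_1$ for every $N$, contradicting the strict
inequality in (A1). \qed

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

Put $\ell(\vtheta)=R_N(\delta_{\vtheta})=\E_{Y\sim\hat{\vtheta}_N}L_1(\vtheta,Y)$.
Since $Q$ is a minimiser, $R_N(Q)$ is finite and the function $\ell-R_N(Q)$ is
non-negative. Its mean under $Q$ is zero, so it vanishes $Q$-almost everywhere.
If $L_1$ is strictly proper or strictly convex, then $\ell$ has at most one
minimiser, which must carry all the mass of $Q$. Finally, if every $Q^{(N)}$ is a
Dirac measure, then $u_N$ is constant. \qed

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

Choose $M<\infty$ such that $S=\{\vtheta:\max_yL_1(\vtheta,y)\leq M\}$ has
$Q_0(S)>0$. The prediction $Q'=Q_0(\cdot\mid S)$ has loss at most
$C=M-\lambda\log Q_0(S)$ on each label. As $L_1\geq0$, every minimiser $Q$
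satisfies
\[
\lambda\,d_{KL}(Q,Q_0)\leq R_N(Q)\leq R_N(Q')\leq C.
\]
Let $B$ be an open ball around $\vtheta^*$ with $\beta=Q_0(B)\in(0,1)$, and put
$q=Q(B)$. Jensen's inequality for $x\log x$, applied to $dQ/dQ_0$ on $B$ and on
its complement, gives the standard bound familiar from proofs of Fano's
inequality:
\[
d_{KL}(Q,Q_0)\geq q\log\frac q\beta+(1-q)\log\frac{1-q}{1-\beta}
\geq q\log\frac1\beta-\log2.
\]
Thus $q\leq(C/\lambda+\log2)/\log(1/\beta)$. This bound depends neither on $N$
nor on the sample, and it is at most $1/2$ for a small enough ball. \qed

\section{Proof of Theorem~\ref{thm:lsc}}\label{app:lsc}

The function $r(\vtheta,Q)=\sum_y\theta_yL_2(Q,y)$ is jointly lower
semicontinuous, and continuous in $\vtheta$ for fixed $Q$. Therefore
\[
G=\big\{(\vtheta,Q): r(\vtheta,Q)\leq r(\vtheta,Q')\text{ for all }Q'\big\}
\]
is closed. Since $R_N=r(\hat{\vtheta}_N,\cdot)$, it contains the pairs
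$(\hat{\vtheta}_N,Q^{(N)})$. For interior $\vtheta^*$, these converge in
probability to $(\vtheta^*,\delta_{\vtheta^*})$, by the law of large numbers and
(A2). Hence $G$ contains $(\vtheta,\delta_{\vtheta})$ for all interior $\vtheta$
and, being closed, for all $\vtheta\in\Delta_K$. Taking $\vtheta=\hat{\vtheta}_N$
gives the first claim. With unique minimisers, every $Q^{(N)}$ is then a Dirac
measure, so $u_N$ is constant. \qed

\medskip
Semicontinuity cannot simply be dropped. Let $\vec c$ be the centre of the
simplex. Put $F(\vec e_y)=(\delta_{\vec e_y}+\delta_{\vec c})/2$ at the vertices
and $F(\vtheta)=\delta_{\vtheta}$ elsewhere. Define
$L_2(F(\vtheta),y)=\|\vtheta-\vec e_y\|_2^2$, and $L_2=3$ outside the range of the
injective map $F$. The unique minimiser is $F(\hat{\vtheta}_N)$. For the variance
$U(Q)=\E_{\vtheta\sim Q}\|\vtheta-\bar{\vtheta}_Q\|_2^2$, the sequence $u_N$ is a
positive multiple of $\sum_y(\theta^*_y)^N$. So (A1) and (A2) hold at every
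ground truth other than the vertices.

\section{Quantised Entropy}\label{app:quant}

Theorem~\ref{thm:main} already gives (B2) and (B3) for any notion of entropy.
Here we check that the conclusions at individual ground truths also hold when
Dirac measures have entropy zero. Partition $\Delta_K$ into Borel cells
$A_1,\ldots,A_m$ of Euclidean diameter at most $1/2$. Use the penalty
$-\lambda\,\ENT(Q)$ with $\lambda>0$, where $\ENT(Q)=-\sum_jq_j\log q_j$ and
$q_j=Q(A_j)$.\footnote{For Shannon entropy without quantisation, $R_N$ is
unbounded below: take uniform distributions on large finite subsets of the set $S$
from Appendix~\ref{app:reg}.}

\paragraph{Failure of (A2) for every $\lambda>0$.}
Given $\vtheta^*$, choose an interior point $\vec b$ with
$\|\vec b-\vtheta^*\|_2>1/2$, which is possible because $\Delta_K$ has diameter
$\sqrt2$. Its cell $A_j$ is disjoint from some ball around $\vtheta^*$. Let
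$C=\max_yL_1(\vec b,y)$, let $Q$ minimise $R_N$, and pick $i$ with $q_i\geq1/m$.
If $i\neq j$, replace $Q$ by $Q-t\,Q(\cdot\mid A_i)+t\,\delta_{\vec b}$ for
$0<t<q_i$. The averaged loss rises by at most $tC$, while the entropy has right
derivative $\log(q_i/q_j)$ at $t=0$, read as $+\infty$ if $q_j=0$. Minimality
forces $\lambda\log(q_i/q_j)\leq C$. Thus $q_j\geq e^{-C/\lambda}/m$, which is
also true if $i=j$. This bound holds for every $N$ and every sample, so (A2) fails
at $\vtheta^*$.

\paragraph{Failure of (A1) under the hypothesis of (B3).}
The comparison used by \citet{bengs2022} can be made label by label. For
non-Dirac $Q$,
\[
L_2(Q,y)-L_2(\delta_{\bar{\vtheta}_Q},y)\geq\varepsilon_Q-\lambda\,\ENT(Q)\geq0.
\]
Any minimiser can therefore be replaced by a Dirac minimiser, and with this
choice (A1) fails at every ground truth. For differential entropy, which takes
negative values, no $\lambda\geq0$ satisfies the hypothesis of (B3).

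\end{document}
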